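\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Byzantine-Robust Distributed Online Learning: Sublinear Adversarial Regret Is Possible Exactly When Offline Learning Is}
\author{Claude}
\date{Autonomous unpublished manuscript}
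\maketitle

\begin{abstract}
This paper determines when distributed online learning can have sublinear adversarial regret under Byzantine attacks. Existing bounds are linear in the horizon $T$ whenever the honest gradients disagree at every step. We show that the regret is governed by a different quantity: the error with which the \emph{cumulative} loss can be minimized offline under Byzantine attacks. First, we give an algorithm that uses one gradient per participant per step and tolerates any Byzantine minority. On every sequence of strongly convex losses, its regret is at most $1+\epsilon$ times the Byzantine-free bound, plus $\mathcal O(1+1/\epsilon)$ times the optimal offline error for the heterogeneity of the cumulative gradients at the worst prefix. The algorithm does not know this heterogeneity, and the bound is minimax optimal. It gives $\mathcal O(\log T)$ adversarial regret in environments that are far from i.i.d. Second, we consider bounded convex losses with full feedback, under an arbitrary heterogeneity model that is closed under scaling down. If the offline minimax error of the model is $E_T$, then the minimax regret with $n$ participants in dimension $d$ lies between $E_T$ and $\mathcal O(dn(E_T+1)\log\frac{4T}{E_T+1}+d\sqrt{nT\log T})$. Hence it is sublinear if and only if $E_T$ is. In fixed dimension, neither the factor $n$ nor the logarithm in the first term can be improved.
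\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} online learner commits to a decision before it sees the loss of that decision. Its adversarial regret compares its total loss with that of the best fixed decision in hindsight, without any statistical assumption on the environment. The optimal regret over $T$ steps is of order $\sqrt T$ for convex losses and $\log T$ for strongly convex losses \cite{zinkevich,hak,abernethy}. In distributed online learning, the losses are revealed to $n$ participants, and a server makes the decisions from their messages.

Some participants may be Byzantine, meaning that their messages are arbitrary \cite{lamport}. The server must then learn the average loss of an honest set that it does not know. Dong, Wu, Ling and Tian \cite{dong} asked whether sublinear adversarial regret survives when both the environment and some participants are adversarial. They proved a tight linear bound for online gradient descent with robust aggregation. They obtained sublinear bounds only for stochastic regret with i.i.d. (independent and identically distributed) losses, and named the non-i.i.d. setting as future work. This leaves the basic question open: \textit{In which adversarial environments is sublinear regret possible despite Byzantine participants, and how much regret do these participants cost?}

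There is one evident obstacle. Even a server that waits until the end and receives all the cumulative losses cannot tell an unusual honest participant from a Byzantine one, and so suffers an offline error. An online server seems to face many more obstacles, since the honest losses may conflict at every step and the attackers can use each conflict to bias a decision. We show that the offline obstacle is the only one that can force linear regret.

Our first result, Theorem \ref{thm:one}, concerns the usual measure of heterogeneity, namely the variance of the honest gradients. We apply this measure to \emph{sums of gradients over time}. The regret then splits into the Byzantine-free regret and the offline error, and both terms are optimal. For example, an adversary may choose arbitrary strongly convex losses with bounded gradients at each step. If these losses are dealt to the honest participants in random order, then the expected adversarial regret is $\mathcal O(\log T)$, whereas the bound of \cite{dong} is linear.

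Our second result, Theorem \ref{thm:two}, does not commit to any measure of heterogeneity. The cumulative honest losses may obey any constraint that is preserved under scaling down. For every such constraint, sublinear regret is possible if and only if sublinear offline error is possible. Apart from an additive term of order $\sqrt{T\log T}$, the online problem costs a factor $n$ times a logarithm in fixed dimension. Theorem \ref{thm:three} shows that some constraints require this factor.

Both algorithms follow one principle. They maximize the regret incurred so far, minus a penalty, \emph{jointly} over a weighting of the participants and a comparator, and then play that comparator. The coupling between weights and comparator can make such a maximizer unstable. The main work is to show that a penalty governed by the offline error restores stability.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:problem} sets up the problem. Section \ref{sec:one} treats gradient heterogeneity, Section \ref{sec:two} treats arbitrary heterogeneity models, and Section \ref{sec:conc} concludes. The paper is theoretical, and the proofs are in the appendices.

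\section{Related works}\label{sec:related}

Byzantine-robust offline and stochastic optimization is well studied. Robust aggregation rules such as Krum \cite{krum} limit the damage within one step. The works of \cite{alistarh} and \cite{history} use cumulative gradients and momentum, respectively, to limit the damage over time, for a fixed objective shared by all honest participants. Suppose instead that the honest objectives are $\mu$-strongly convex, that their gradients have variance $\zeta^2$, and that $b$ participants are Byzantine. Then the optimal error is of order $\frac{b}{n-2b}\frac{\zeta^2}{\mu}$ \cite{bucketing,nnm}. Later works refine the heterogeneity model and the convergence rates \cite{gb,shi,gaucher,ruan}. The work of \cite{gupta} shows that exact offline minimization is possible if and only if the objectives are redundant. In all of these works the objectives do not change with time.

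Much less is known online. The closest work is \cite{dong}, discussed above. The work of \cite{sahoo} obtains sublinear regret for a relaxed benchmark, in which the honest losses are combined with weights that need not be uniform. We keep the uniform honest average. The work of \cite{kane} estimates a sequence of means from a fixed set of partly corrupted sensors, within a $\log T$ factor of the offline error. Its criterion is the total squared error of the per-step estimates. That error can be linear in $T$ in environments where our regret is logarithmic.

Since every plausible honest set defines an objective, our problem is also one of multi-objective online learning. The works of \cite{mty,mps} show that the best performance in hindsight is generally unattainable in such problems, and they compete with relaxed benchmarks. The work of \cite{lee} competes with the sum of per-step minimax values. These benchmarks can be linear in $T$ when the objectives conflict at every step. Theorem \ref{thm:two} requires only that the cumulative objectives be nearly compatible along the realized sequence.

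We borrow several ideas. Weighting objectives by their current regret goes back to approachability \cite{blackwell}. Optimizing over capped weights is standard in robust statistics \cite{dkk}, and comparing participants through cumulative gradients is taken from \cite{alistarh}. Making an indefinite problem concave by a sufficiently large penalty is familiar from $H^\infty$ estimation \cite{hassibi}. Our second algorithm couples two copies of continuous exponential weights \cite{cover,hak}. Table \ref{tab} compares the resulting bounds with those of \cite{dong}.

\begin{table}[t]
\caption{Regret bounds under Byzantine attacks. Here $\kappa=b/(n-2b)$, $V_t$ is the cumulative deviation, and $E_T$ is the offline minimax error. Other parameters are treated as constants.}
\label{tab}
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
 & losses & honest participants & regret & bound\\ \midrule
\cite{dong} & smooth, strongly convex & per-step deviation at most $\sigma$ & adversarial & $\mathcal O(\log T+\sigma^2T)$\\
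\cite{dong} & smooth, strongly convex & i.i.d. losses & stochastic & $\mathcal O(\log T)$\\
Theorem \ref{thm:one} & strongly convex & arbitrary & adversarial & $\Theta(\log T+\kappa\max_{t\le T}V_t/t)$\\
Theorem \ref{thm:one} & convex & $V_t\le V$ & adversarial & $\Theta(\sqrt T+\sqrt{\kappa V})$\\
Corollary \ref{cor} & strongly convex & zero-mean deviations & adversarial & $\mathcal O(\log T)$ in expectation\\
Theorem \ref{thm:two} & convex, full feedback & any heterogeneity model & adversarial & $\mathcal O\big((E_T+\sqrt T)\log\frac{4T}{E_T+1}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

The participants form the set $\mathcal N=\{1,\dots,n\}$. The server knows an upper bound $b$ on the number of Byzantine participants, where $1\le b<n/2$. It does not know the honest set $\cH$. Put
\[
h:=n-b,\qquad \kappa:=\frac{b}{n-2b}=\frac{b}{h-b},
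\]
so that $|\cH|\ge h$. For any family $(z^j)$ of vectors or functions and any nonempty $S\subseteq\mathcal N$, write $z^S:=\frac1{|S|}\sum_{j\in S}z^j$.

At step $t$, the server broadcasts a decision $w_t$ in a closed convex set $\cW\subseteq\R^d$. The environment then reveals a convex loss $f_t^j$ to each $j\in\cH$. Denote the cumulative losses by $F_t^j:=\sum_{s\le t}f_s^j$. As in \cite{dong}, the adversarial regret is
\begin{equation}
R_T:=\sum_{t=1}^T f_t^{\cH}(w_t)-F_T^{\cH}(w^*),\qquad w^*\in\arg\min_{w\in\cW}F_T^{\cH}(w).
\end{equation}
We consider two kinds of messages.

\noindent\textbf{Gradient feedback.} Each honest participant sends $g_t^j=\nabla f_t^j(w_t)$. This is equivalent to sending a local gradient step, as in \cite{dong}.

\noindent\textbf{Full feedback.} Each honest participant sends the function $f_t^j$. In this case we take $\cW$ to be compact.

Byzantine participants send arbitrary vectors or functions, which we denote by the same symbols. The server replaces a message outside the admissible class by a fixed admissible one. The environment and the Byzantine participants may collude and adapt to the whole history. Our algorithms are deterministic. Our lower bounds hold for randomized algorithms and any communication protocol.

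\section{Optimal Adversarial Regret Bounds under Gradient Heterogeneity}\label{sec:one}

This section uses one assumption on the losses, and allows either kind of feedback.

\begin{assumption}[$\mu$-strong convexity]\label{ass:one}
Each loss is continuously differentiable and $\mu$-strongly convex on $\cW$, for a known $\mu\ge0$.
\end{assumption}

The server turns each message into a function
\begin{equation}\label{eq:ell}
\ell_t^j(u):=\begin{cases}\langle g_t^j,u-w_t\rangle+\frac\mu2\|u-w_t\|^2&\text{under gradient feedback},\\ f_t^j(u)-f_t^j(w_t)&\text{under full feedback}.\end{cases}
\end{equation}
In both cases we write $g_t^j=\nabla\ell_t^j(w_t)$.

\begin{definition}[Cumulative deviation]\label{def:V}
The cumulative deviation at step $t$ is
\[
V_t:=\sup_{u\in\cW}\frac1{|\cH|}\sum_{j\in\cH}\Big\|\sum_{s\le t}\big(\nabla\ell_s^j(u)-\nabla\ell_s^{\cH}(u)\big)\Big\|^2 .
\]
\end{definition}

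Under full feedback, $V_t$ is the usual gradient heterogeneity of the functions $F_t^j$. These functions are $\mu t$-strongly convex. Hence $\kappa V_t/(\mu t)$ is the order of the optimal offline error for this level of heterogeneity \cite{bucketing,nnm}. Under gradient feedback, the inner sum equals $\sum_{s\le t}(g_s^j-g_s^{\cH})$ for every $u$. The deviation is then measured along the decisions actually played, as it is in \cite{dong}. The per-step bound $\|g_t^j-g_t^{\cH}\|\le\sigma$ of \cite{dong} gives $V_t\le\sigma^2t^2$, but $V_t$ is much smaller when the deviations cancel over time.

It is tempting to play a robust estimate of the minimizer of $F_t^{\cH}$. Such an estimate is off by about $\sqrt{\kappa V_t}/(\mu t)$, and an adversarial next loss can charge for this distance linearly. When $V_t\approx\sigma^2t$, this reasoning gives only $\sqrt T$ regret. To do better, the algorithm must keep track of which participants its past errors have hurt.

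\noindent\textbf{Reweighted leader algorithm.} Fix $w_1\in\cW$, $\epsilon>0$, and $\beta\ge0$ with $\beta+\mu>0$. Define
\[
M_t:=\beta+\mu t,\qquad Q_t^j(u):=\frac\beta2\|u-w_1\|^2+\sum_{s\le t}\ell_s^j(u).
\]
The weights of the participants range over
\[
\cX:=\Big\{x\in[0,1]^n:\sum_jx_j=h\Big\},\qquad\text{and we write } z^x:=\frac1h\sum_jx_jz^j .
\]
We use the following version of Krum \cite{krum}, only as a rough center. Given $z^1,\dots,z^n$, it returns the $z^i$ with the smallest sum of squared distances to its $h$ nearest points, counting $z^i$ itself and breaking ties by index. Let $c_s(u)$ be its output on $\nabla Q_s^1(u),\dots,\nabla Q_s^n(u)$. Let $\cA_t\subset\R^n_+$ be the closure of the set of vectors
\begin{equation}\label{eq:A}
\Big(\frac{\|\nabla Q_s^j(u)-c_s(u)\|^2}{M_s}\Big)_{j\in\mathcal N},\qquad 1\le s\le t,\quad u\in\cW .
\end{equation}
This set is compact. Under gradient feedback, \eqref{eq:A} does not depend on $u$, so $\cA_t$ has at most $t$ elements. Define
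\[
A_t(x):=\max_{a\in\cA_t}\sum_ja_jx_j^{3/2},\qquad B(x):=3b+\sum_j(1-\sqrt{x_j})^2,
\]
\begin{equation}\label{eq:P}
P_t(x,u):=-Q_t^x(u)-\frac{1+\epsilon}2\sum_{s\le t}\frac{\|g_s^x\|^2}{M_s}-\frac{4(1+\epsilon)}{\epsilon h^2}A_t(x)B(x).
\end{equation}
After step $t$, the server computes
\begin{equation}\label{eq:alg1}
(x_t,w_{t+1})\in\arg\max_{x\in\cX,\,u\in\cW}P_t(x,u).
\end{equation}
A maximizer exists, by compactness of $\cX$ and strong convexity of the $Q_t^j$.

The first term of \eqref{eq:P} is the regularized regret of the mixture $x$ against $u$. The last term is curved enough in $x$ to stabilize the maximizer, whatever the messages are. Yet its value at the honest weights is controlled by the honest messages alone. Under gradient feedback, $P_t$ is jointly concave (see Appendix \ref{app:one}), so \eqref{eq:alg1} is a convex program in $n+d$ variables.

\begin{theorem}\label{thm:one}
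Under Assumption \ref{ass:one}, for every sequence of losses, every Byzantine attack, every $T$ and every $u\in\cW$, the decisions \eqref{eq:alg1} satisfy
\begin{align}
\sum_{t=1}^T\big(f_t^{\cH}(w_t)-f_t^{\cH}(u)\big)&\le-\sum_{t=1}^T\ell_t^{\cH}(u)\notag\\
&\le\frac\beta2\|u-w_1\|^2+\frac{1+\epsilon}2\sum_{t=1}^T\frac{\|g_t^{\cH}\|^2}{M_t}+112\Big(1+\frac1\epsilon\Big)\kappa\max_{t\le T}\frac{V_t}{M_t}.\label{eq:main1}
\end{align}
\end{theorem}

Appendix \ref{app:one} contains the proof. Without the factor $1+\epsilon$, the first two terms are the classical bound for follow-the-regularized-leader, run by a server that knows $\cH$. The last term is a maximum over time and not a sum, so the offline error is paid only once.

\begin{corollary}\label{cor}
Under Assumption \ref{ass:one}, the following hold.

(a) If $\mu>0$ and $\|g_t^{\cH}\|\le G$, then $\beta=0$ gives
\[
R_T\le\frac{(1+\epsilon)G^2}{2\mu}(1+\log T)+112\Big(1+\frac1\epsilon\Big)\max_{t\le T}\frac{\kappa V_t}{\mu t}.
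\]

(b) If $\mu=0$, $\cW$ has diameter $D$, $\|g_t^{\cH}\|\le G$ and $V_t\le V$, then $\epsilon=1$ and $\beta=\sqrt{2G^2T+448\kappa V}/D$ give
\[
R_T\le D\sqrt{2G^2T+448\kappa V}.
\]

(c) Suppose, as in \cite{dong}, that $\cW=\R^d$, $\mu>0$, each $\nabla f_t^{\cH}$ is $L$-Lipschitz, and $\|\nabla f_t^{\cH}(w^*)\|\le\xi$. Use gradient feedback with $\mu/2$ in place of $\mu$, $\epsilon=1$ and $\beta=8L^2/\mu$. Then
\[
R_T\le\frac{4L^2}\mu\|w_1-w^*\|^2+\frac{4\xi^2}\mu(1+\log T)+448\max_{t\le T}\frac{\kappa V_t}{\mu t}.
\]

(d) Under gradient feedback, suppose that $(g_t^j-g_t^{\cH})_{j\in\cH}$ is a martingale difference sequence with $\frac1{|\cH|}\sum_{j\in\cH}\E\|g_t^j-g_t^{\cH}\|^2\le\sigma^2$. Then $\E\max_{t\le T}V_t/t\le8\sigma^2(1+\log_2T)$. Consequently $\E R_T=\mathcal O(\log T)$ in (a) and (c).
\end{corollary}

In (a) and (c), the algorithm knows neither $T$ nor $V_t$, and the regret is sublinear whenever $V_t=o(t^2)$. Part (d) covers an adversarial loss observed with zero-mean noise, and an adversarial batch of losses dealt out in uniformly random order. Randomness is not essential. Take $f_t^j(w)=\frac12\|w-y_t-e_t^j\|^2$ with adversarial bounded $y_t$. Suppose that the offsets satisfy $\|e_t^j\|\le\sigma$ and have period $\tau$ with zero sum over a period, as for participants in different time zones. Then $V_t\le\sigma^2\min\{t,\tau\}^2$, and the Byzantine term is $\mathcal O(\kappa\sigma^2\tau)$ for all $T$.

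The next example shows that (a) and (b) are tight. It adapts the indistinguishability argument of \cite{bucketing,nnm}.

\begin{example}\label{ex:one}
Let $\cH_1=\{1,\dots,h\}$ and $\cH_2=\{b+1,\dots,n\}$. Assign a loss to every participant, and let every participant follow the protocol. Then the law of the decisions is the same whether $\cH=\cH_1$ or $\cH=\cH_2$.

For $\mu>0$, take $\cW=[-\frac G{2\mu},\frac G{2\mu}]$, a level $E\le\frac{G^2T}{4\mu}$, and $\rho=\sqrt{E/(\mu T)}$. At every step the loss is $\frac\mu2w^2$ for $j\le h$, and $\frac\mu2(w-h\rho/b)^2$ for $j>h$. The two honest minimizers are $0$ and $\rho$, and the cumulative deviations are $0$ and $\mu^2\rho^2t^2/\kappa$. In both cases $\|g_t^{\cH}\|\le G$ and $\kappa V_t/(\mu t)\le E$. The two regrets sum to
\[
\frac\mu2\sum_t\big(w_t^2+(w_t-\rho)^2\big)\ge\frac{\mu\rho^2T}4=\frac E4 ,
\]
so one of them is at least $E/8$ in expectation.

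For $\mu=0$, take $\cW=[-\frac D2,\frac D2]$, a level $V\le G^2T^2/\kappa$, and $\rho=\sqrt{\kappa V}/(2T)$. The losses are linear, with slope $-\rho$ for $j\le h$ and slope $-\rho+2h\rho/b$ for $j>h$. The two honest average slopes are $-\rho$ and $\rho$, and $V_t\le4\rho^2t^2/\kappa\le V$. The two regrets sum to $\rho DT$, so one of them is at least $D\sqrt{\kappa V}/4$ in expectation.

When all participants receive the same loss, $V_t=0$, and the classical lower bounds $\Omega(\frac{G^2}\mu\log T)$ and $\Omega(DG\sqrt T)$ apply \cite{abernethy,hazankale}. In the stated ranges of $E$ and $V$, the minimax regrets are therefore
\[
\Theta\Big(\frac{G^2}\mu\log T+E\Big)\ \text{ when }\max_t\frac{\kappa V_t}{\mu t}\le E,\qquad \Theta\big(DG\sqrt T+D\sqrt{\kappa V}\big)\ \text{ when }\max_tV_t\le V .
\]
Here the worst case includes the domain, and the constants are absolute for all $b<n/2$.
\end{example}

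\begin{remark}\label{rem:prefix}
The maximum over $t$ cannot be replaced by the value at $T$. Run the linear instance of Example \ref{ex:one} for $T/2$ steps. Then give each honest participant a slope equal to the negative of its earlier deviation from the honest average. The honest average loss is now zero, so the regret already incurred remains, although $V_T=0$.
\end{remark}

\section{Adversarial Regret Bounds under Arbitrary Heterogeneity Models}\label{sec:two}

Small gradient heterogeneity is only one reason why the offline problem may be solvable. Cumulative losses with very different gradients may, for instance, share a minimizer. We now treat all such reasons together. This section uses full feedback, and requires neither smoothness nor strong convexity. Let $\cF_r$ denote the continuous convex functions $f$ on $\cW$ with $\max f-\min f\le r$.

\begin{assumption}[Bounded convex losses]\label{ass:two}
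The set $\cW$ is compact with nonempty interior, and each loss belongs to $\cF_1$.
\end{assumption}

\begin{definition}[Heterogeneity model]\label{def:model}
A heterogeneity model is a nonempty collection $\cK$ of tuples $(F^j)_{j\in S}$ of continuous convex functions, indexed by nonempty sets $S\subseteq\mathcal N$, that is closed under multiplication by scalars in $(0,1]$. It may depend on $T$. An environment obeys $\cK$ if $(F_t^j)_{j\in\cH}\in\cK$ for all $1\le t\le T$.
\end{definition}

The model constrains only the cumulative losses, and Remark \ref{rem:prefix} explains why it must constrain every prefix. Examples include bounded heterogeneity of values, gradients or Hessians, bounded heterogeneity at the minimizer only, $(G,B)$-dissimilarity \cite{gb}, redundancy \cite{gupta}, and their unions and intersections.

\begin{definition}[Offline minimax error and minimax regret]\label{def:off}
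For $\bF=(F^1,\dots,F^n)$, let $\cS(\bF):=\{S:(F^j)_{j\in S}\in\cK\}$ be the family of plausible honest sets. The offline minimax error is
\[
E_T:=\sup_{\bF\in\cF_T^n:\ \cS(\bF)\ne\emptyset}\ \min_{w\in\cW}\ \max_{S\in\cS(\bF)}\Big(F^S(w)-\min_{u\in\cW}F^S(u)\Big)\in[0,T].
\]
The minimax regret $R_T^*$ is the infimum over online algorithms of the supremum of $\E R_T$ over honest sets, attacks, and environments that obey $\cK$.
\end{definition}

Thus $E_T$ is the worst-case error of the best server that receives the $n$ reported cumulative losses and then makes a single decision.

\noindent\textbf{Coupled exponential weights algorithm.} Let $\bff_t$ and $\bF_t$ be the vectors of reported losses and of their cumulative sums. Let $\Sigma$ be the probability simplex in $\R^n$, and let $e_S\in\Sigma$ be uniform on $S$. Put $\theta:=(E_T+1)/(4T)\le1/2$ and
\[
\cS_t:=\bigcap_{1\le s\le t}\cS(\bF_s),\qquad \Lambda_t:=(1-\theta)\operatorname{conv}\{e_S:S\in\cS_t\}+\theta\Sigma ,
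\]
where $\cS_0$ consists of all nonempty sets. The sets $\Lambda_t$ decrease with $t$, and $\cH\in\cS_t$ for all $t$.

Let $q_0$ and $p_0$ be the uniform distributions on $\Sigma$ and $\cW$. For a distribution $q$ on $\Sigma$, let $\lambda_q$ be its mean. For a distribution $p$ on $\cW$, write $f(p):=\int f\,dp$. Define $\bC_t:=\sum_{1\le s\le t}\bff_s(p_s)\in\R^n$ and
\begin{equation}\label{eq:Psi}
\Psi_t(q,p):=\langle\lambda_q,\bC_t-\bF_t(p)\rangle-\frac1\eta\KL(q\|q_0)-\frac1\gamma\KL(p\|p_0),
\end{equation}
where $\KL$ is the Kullback--Leibler divergence and
\begin{equation}\label{eq:par}
m:=d+1,\qquad\gamma:=\min\Big\{\frac m{2(E_T+1)},\ m\sqrt{\frac{120\,n\log(1/\theta)}T}\Big\},\qquad\eta:=\frac\gamma{180m^2}.
\end{equation}
For $t\ge0$, the server computes
\begin{equation}\label{eq:alg2}
(q_{t+1},p_{t+1})\in\arg\max_{q,p:\ q(\Lambda_t)=1}\Psi_t(q,p),\qquad w_{t+1}:=\int u\,dp_{t+1}(u).
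\end{equation}
A maximizer exists, because the feasible set is weakly compact and $\Psi_t$ is upper semicontinuous.

\begin{theorem}\label{thm:two}
Under Assumption \ref{ass:two}, every heterogeneity model satisfies
\begin{equation}\label{eq:main2}
E_T\ \le\ R_T^*\ \le\ 361(d+1)\,n\,(E_T+1)\log\frac{4T}{E_T+1}+33(d+1)\sqrt{nT\log\frac{4T}{E_T+1}} .
\end{equation}
The decisions \eqref{eq:alg2} meet the upper bound on every run. In particular, for fixed $n$ and $d$, we have $R_T^*=o(T)$ if and only if $E_T=o(T)$.
\end{theorem}

Appendix \ref{app:two} contains the proof. As an illustration, consider the redundancy model of \cite{gupta}. It requires that $|S|\ge h$, and that $F^{S'}$ and $F^S$ have the same minimizers for every $S'\subseteq S$ with $|S'|\ge n-2b$. Any two plausible sets share at least $n-2b$ participants, so $E_T=0$. The regret is then $\mathcal O(d\sqrt{nT\log T}+dn\log T)$, even if the gradients of the cumulative losses differ by order $T$.

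\begin{remark}
The proof of the upper bound uses only two properties of $\cS_t$. The families decrease, and at each $t$ some decision is $E_T$-optimal for all $F_t^S$ with $S\in\cS_t$. Taking all singletons gives a result on multi-objective learning. If $n$ convex loss sequences have a common $E$-optimal decision at every prefix, with $E\le T$ known, then one decision sequence satisfies the upper bound in \eqref{eq:main2}, with $E$ in place of $E_T$, for all $n$ sequences at once.
\end{remark}

In Section \ref{sec:one}, the offline error was multiplied only by a constant. This fails for general models. Take $\cW=[-1,1]$ and an integer $\Delta\ge1$. Let $\cK_\Delta$ consist of the tuples with $|S|\ge h$ and
\[
F^j(w)=c+a_jw,\qquad \operatorname{sgn}(c)\,a_j\ge-\Delta\quad\text{for all }j\in S,
\]
for some common intercept $c\ne0$. The intercept serves as a recommendation: the honest majority announces the decision $-\operatorname{sgn}(c)$, which is $2\Delta$-optimal for each of its members.

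\begin{theorem}\label{thm:three}
If $T\ge18n^3\Delta$, then the model $\cK_\Delta$ satisfies
\[
\Delta\le E_T\le2\Delta\qquad\text{and}\qquad R_T^*\ge\frac{b\Delta}2\Big\lfloor\log_{18}\frac T{n^3\Delta}\Big\rfloor .
\]
Consequently, if $b=\Theta(n)$ and $\sqrt T\le\Delta\le T/(18n^4)$, then $R_T^*=\Theta\big(nE_T\log(T/E_T)\big)$.
\end{theorem}

Appendix \ref{app:three} contains the proof. A participant who might be honest repeatedly pulls the decision toward one endpoint, just when this costs the majority about $\Delta$. Each of the $b$ suspects can do so a logarithmic number of times, with pulls of geometrically growing strength.

\section{Conclusions}\label{sec:conc}

Byzantine participants force linear adversarial regret exactly when they force linear error in the offline minimization of the cumulative loss. Under gradient heterogeneity, one gradient per participant per step suffices to attain the minimax regret, which is the sum of the Byzantine-free regret and the offline error. Under an arbitrary heterogeneity model in fixed dimension, the offline error is multiplied by at most $n$ times a logarithm, and some models require this factor.

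Three questions remain for arbitrary models. We have not shown that the factor $d$ in Theorem \ref{thm:two} is necessary. Its algorithm uses full feedback, and we do not know when gradients suffice. Finally, that algorithm tracks all plausible honest sets, and we make no claim about its computational efficiency.

\appendices

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

The proof rests on two lemmas, which are proved in Appendix \ref{app:lemmas}. The first bounds the spread of the honest points around the Krum center.

\begin{lemma}\label{lem:krum}
Let $c$ be the output of Krum on $z^1,\dots,z^n$, and let $V=\frac1{|\cH|}\sum_{j\in\cH}\|z^j-z^{\cH}\|^2$. Then
\[
\frac1{|\cH|}\sum_{j\in\cH}\|z^j-c\|^2\le\frac{7h}{h-b}V .
\]
\end{lemma}

The second shows that the penalty is curved with respect to every element of $\cA_t$, including those that do not attain the maximum in $A_t$.

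\begin{lemma}\label{lem:curv}
For all $x,x+v\in\cX$ and $a\in\cA_t$, the following function is convex on $[0,1]$:
\[
\tau\mapsto A_t(x+\tau v)B(x+\tau v)-\frac{\tau^2}8\Big(\sum_j|v_j|\sqrt{a_j}\Big)^2 .
\]
\end{lemma}

Put $P_0(x,u):=-\frac\beta2\|u-w_1\|^2$ and $\Phi_t:=\max P_t$, so that $\Phi_0=0$.

\textbf{Step 1: Quadratic decay around the decision.} We claim that for all $t\ge0$, $x\in\cX$ and $u\in\cW$,
\begin{equation}\label{eq:growth}
P_t(x,u)\le\Phi_t-\frac{M_t}{2(1+\epsilon)}\|u-w_{t+1}\|^2 .
\end{equation}
This is clear for $t=0$. For $t\ge1$, write $w=w_{t+1}$, $v=x-x_t$, $r=\|u-w\|$, and
\[
\delta:=\nabla Q_t^x(w)-\nabla Q_t^{x_t}(w)=\frac1h\sum_jv_j\big(\nabla Q_t^j(w)-c_t(w)\big).
\]
The equality uses $\sum_jv_j=0$. Let $a\in\cA_t$ be the vector \eqref{eq:A} at step $t$ and point $w$. Then $\|\delta\|^2\le\frac{M_t}{h^2}(\sum_j|v_j|\sqrt{a_j})^2$.

The first two terms of \eqref{eq:P} are concave in $x$. By Lemma \ref{lem:curv}, the function
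\[
\psi(\tau):=P_t(x_t+\tau v,w)+K\tau^2,\qquad K:=\frac{(1+\epsilon)\|\delta\|^2}{2\epsilon M_t},
\]
is therefore concave on $[0,1]$. Since $(x_t,w)$ maximizes $P_t$, we have $\psi(1)-\psi(0)\le(\psi(\tau)-\psi(0))/\tau\le K\tau$. Letting $\tau\to0$ gives
\begin{equation}\label{eq:x}
P_t(x,w)\le\Phi_t-K .
\end{equation}
Also, $w$ minimizes $Q_t^{x_t}$ over $\cW$, so $\langle\nabla Q_t^{x_t}(w),u-w\rangle\ge0$. As $Q_t^x$ is $M_t$-strongly convex,
\begin{equation}\label{eq:u}
P_t(x,u)-P_t(x,w)=Q_t^x(w)-Q_t^x(u)\le\|\delta\|r-\frac{M_t}2r^2 .
\end{equation}
Adding \eqref{eq:x} and \eqref{eq:u}, and using $\|\delta\|r\le K+\frac{\epsilon M_t}{2(1+\epsilon)}r^2$, proves \eqref{eq:growth}.

\textbf{Step 2: The potential never increases.} Keep $r=\|u-w_{t+1}\|$. We have $A_{t+1}\ge A_t$, where $A_0:=0$, and $\ell_{t+1}^x(u)\ge-\|g_{t+1}^x\|r+\frac\mu2r^2$. With \eqref{eq:growth} and $M_{t+1}=M_t+\mu$, this gives
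\begin{align*}
P_{t+1}(x,u)&\le P_t(x,u)-\ell_{t+1}^x(u)-\frac{(1+\epsilon)\|g_{t+1}^x\|^2}{2M_{t+1}}\\
&\le\Phi_t-\frac{M_{t+1}}{2(1+\epsilon)}r^2+\|g_{t+1}^x\|r-\frac{(1+\epsilon)\|g_{t+1}^x\|^2}{2M_{t+1}}\ \le\ \Phi_t .
\end{align*}
Hence $\Phi_T\le0$.

\textbf{Step 3: Evaluation at the honest weights.} Let $x^*_j=h/|\cH|$ for $j\in\cH$, and $x^*_j=0$ otherwise. Then $x^*\in\cX$ and $z^{x^*}=z^{\cH}$. Since $(1-\sqrt y)^2\le1-y$ on $[0,1]$, we have $B(x^*)\le4b$. Since $(x_j^*)^{3/2}\le x_j^*$, Lemma \ref{lem:krum} gives
\[
A_T(x^*)\le\frac{7h^2}{h-b}\max_{t\le T}\frac{V_t}{M_t}.
\]
Substituting these bounds into $P_T(x^*,u)\le0$ yields the second inequality of \eqref{eq:main1}. The first holds because $\ell_t^j(u)\le f_t^j(u)-f_t^j(w_t)$ for $j\in\cH$. This proves the theorem. \hfill$\square$

We finally check joint concavity under gradient feedback. Along a segment with direction $(v,e)$, the vector $\delta=\frac1h\sum_jv_j\nabla Q_t^j(u)$ does not depend on $u$. The term $-Q_t^x(u)$ is a quadratic in the segment parameter, with leading coefficient $-\langle\delta,e\rangle-\frac{M_t}2\|e\|^2\le\frac{\|\delta\|^2}{2M_t}\le K$. By Lemma \ref{lem:curv}, the last term of \eqref{eq:P} stays concave after adding $K\tau^2$. The middle term is concave, so $P_t$ is concave.

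\section{Proof of Theorem \ref{thm:two}}\label{app:two}

We again use two lemmas proved in Appendix \ref{app:lemmas}. The first collects standard inequalities. Write $J(\nu,\nu'):=\KL(\nu\|\nu')+\KL(\nu'\|\nu)$.

\begin{lemma}\label{lem:facts}
(i) Let $U$ be continuous and convex on $\cW$ with $\min U=0$, and let $p$ have density proportional to $e^{-U}$. Then $\E_pU^2\le4m^2$.

(ii) Let $q$ be a log-concave distribution, and let $Y$ be an affine function that is nonnegative on its support. Then $\E_qY^2\le2(\E_qY)^2$. If $\E_qY\le\Gamma$ with $\Gamma>0$, then $\E_{q'}Y\le2\Gamma(\KL(q'\|q)+\log2)$ for every $q'$.

(iii) For distributions $\nu,\nu'$ and bounded $g$, we have $(\E_\nu g-\E_{\nu'}g)^2\le J(\nu,\nu')\,(\E_\nu g^2+\E_{\nu'}g^2)/2$.
\end{lemma}

The second is the key step. It says that a common approximate minimizer makes the joint maximizer stable, however different the objectives are elsewhere.

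\begin{lemma}\label{lem:stab}
Let $\Lambda\subseteq\Sigma$ be compact and convex with $q_0(\Lambda)>0$. Let $\bC\in\R^n$, let $\bF$ be a vector of continuous convex functions, and let $\bff\in\cF_1^n$. Suppose that for some $u^\circ\in\cW$ and $\Delta\ge0$,
\begin{equation}\label{eq:s}
s(y,u):=\langle y,\bF(u)-\bF(u^\circ)\rangle+\Delta\ge0\qquad\text{for all }(y,u)\in\Lambda\times\cW .
\end{equation}
Suppose also that $\gamma\le m/(\Delta+1)$ and $\eta=\gamma/(180m^2)$. Let $(q,p)$ and $(q',p')$ maximize \eqref{eq:Psi} with data $(\bC,\bF)$ and $(\bC+\bff(p),\bF+\bff)$, respectively, in both cases over pairs whose first component is supported on $\Lambda$. Then the total variation distance between $p$ and $p'$ is at most $3\gamma/2$.
\end{lemma}

\textbf{Step 1: The lower bound.} Fix an algorithm, and fix $\bF\in\cF_T^n$ with $\cS(\bF)\ne\emptyset$. Let every participant $j$ follow the protocol with loss $F^j/T$ at every step. Since $\cK$ is closed under scaling down, this environment obeys $\cK$ for every choice of $\cH\in\cS(\bF)$. The law of the decisions does not depend on that choice. Put $\bar w=\E\frac1T\sum_tw_t$. By Jensen's inequality, $\E R_T\ge F^{\cH}(\bar w)-\min F^{\cH}$. Maximizing over $\cH$ and $\bF$ gives $R_T^*\ge E_T$.

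\textbf{Step 2: Growth of the potential.} Let $\Psi_t^*$ be the maximum in \eqref{eq:alg2}, so that $\Psi_0^*\le0$. Fix $0\le t<T$. There is a decision $u^\circ$ that is $E_T$-optimal for $F_t^S$ for all $S\in\cS_t$. This is trivial for $t=0$, and follows from Definition \ref{def:off} otherwise. Since $F_t^j\in\cF_T$ for every $j$, condition \eqref{eq:s} holds for $\bF_t$ on $\Lambda_t$ with $\Delta=E_T+\theta T$. Moreover $\Delta+1\le2(E_T+1)$, so $\gamma\le m/(\Delta+1)$.

Let $(q',p')$ maximize $\Psi_{t+1}$ subject to $q'(\Lambda_t)=1$. Apply Lemma \ref{lem:stab} with $(q,p)=(q_{t+1},p_{t+1})$ and $\bff=\bff_{t+1}$. For a function in $\cF_1$, its integrals against two distributions differ by at most their total variation distance. Since $\Lambda_{t+1}\subseteq\Lambda_t$,
\[
\Psi_{t+1}^*\le\Psi_{t+1}(q',p')=\Psi_t(q',p')+\langle\lambda_{q'},\bff_{t+1}(p_{t+1})-\bff_{t+1}(p')\rangle\le\Psi_t^*+\frac{3\gamma}2 .
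\]
Hence $\Psi_T^*\le3\gamma T/2$.

\textbf{Step 3: Evaluation near the honest weights.} Let $q^*$ be uniform on $(1-\theta)e_{\cH}+\theta\Sigma\subseteq\Lambda_T$, and let $p^*$ be uniform on $(1-\theta)w^*+\theta\cW$. Then
\[
\KL(q^*\|q_0)=(n-1)\log(1/\theta),\qquad\KL(p^*\|p_0)=d\log(1/\theta).
\]
Put $\mathbf r=\bC_T-\bF_T(p^*)$. Convexity gives $f_t^{\cH}(w_t)\le f_t^{\cH}(p_t)$ and $F_T^{\cH}(p^*)\le F_T^{\cH}(w^*)+\theta T$. Thus $R_T\le\langle e_{\cH},\mathbf r\rangle+\theta T$. Since $\|\mathbf r\|_\infty\le T$ and $\|\lambda_{q^*}-e_{\cH}\|_1\le2\theta$,
\[
R_T\le\Psi_T(q^*,p^*)+\Big(\frac{n-1}\eta+\frac d\gamma\Big)\log\frac1\theta+3\theta T\le\frac{3\gamma T}2+\frac{180m^2n}\gamma\log\frac1\theta+\frac34(E_T+1).
\]
By \eqref{eq:par}, the right-hand side is at most
\[
360mn(E_T+1)\log\frac1\theta+3\sqrt{120}\,m\sqrt{nT\log\frac1\theta}+\frac34(E_T+1).
\]
As $3\sqrt{120}<33$ and $mn\log(1/\theta)\ge2\log2>3/4$, this proves \eqref{eq:main2}.

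Finally, if $E_T=o(T)$, then $\theta\to0$, so $\theta\log(1/\theta)\to0$. Together with $\log(1/\theta)\le\log(4T)$, this shows that the upper bound is $o(T)$. The converse follows from Step 1. \hfill$\square$

\section{Proof of Theorem \ref{thm:three}}\label{app:three}

\textbf{Step 1: The offline error.} Any two plausible sets intersect, so they have the same intercept $c$. If a plausible set has average slope $a$, then the decision $-\operatorname{sgn}(c)$ has error $|a|-\operatorname{sgn}(c)a\le2\Delta$ for it. Hence $E_T\le2\Delta$.

Conversely, take $c=1$, give one participant the slope $(2h-1)\Delta$, and give all others the slope $-\Delta$. These functions lie in $\cF_T$. There are plausible sets with average slopes $\Delta$ and $-\Delta$, so $E_T\ge\Delta$.

\textbf{Step 2: The loss sequence.} Let $k=\lfloor\log_{18}(T/(n^3\Delta))\rfloor\ge1$ and $N=bk$. There are $N$ phases. For $1\le j\le b$ and $1\le r\le k$, phase $i=(j-1)k+r$ belongs to participant $j$. Its sign, amplitude and half-length are
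\[
s_i=(-1)^i,\qquad A_i=10N\Delta\,9^{r-1},\qquad\tau_i=2hA_i .
\]
All losses are affine. In each of the first $\tau_i$ steps of the phase, every participant receives the \emph{common slope} $-s_i\Delta/\tau_i$, and participant $j$ also receives the \emph{extra slope} $s_i/2$. In each of the next $\tau_i$ steps, the common slope is zero and the extra slope of $j$ is $-s_i/2$. At the first step of the phase, a common constant is added to all losses so that the cumulative intercept becomes $s_i$. Constants do not affect regret. After the last phase, all losses are zero.

Every total slope has magnitude at most $1/2$, so the losses lie in $\cF_1$. Since $hb^2\le n^3/8$ and $k\le2^k$, the phases have total length
\[
\sum_i2\tau_i\le5hb^2k\Delta\,9^k\le n^3\Delta\,18^k\le T .
\]
The cumulative common slope stays in $[0,\Delta]$. During phase $i$, the cumulative extra slope of its owner is a nonnegative multiple of $s_i$, and all other cumulative extra slopes are zero. Therefore every set of $h$ participants obeys $\cK_\Delta$ at every step.

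\textbf{Step 3: The regret.} Fix an algorithm, and let all participants follow the protocol with these losses. The law of the decisions does not depend on which set is honest. The environment may also stop at any fixed step and give zero losses afterwards. This obeys $\cK_\Delta$ and freezes the regret. It thus suffices to find one step and one set of $h$ participants whose expected regret at that step is at least $N\Delta/2$.

Let $y_i\in[-1,1]$ be the expected average of $-s_iw_t$ over the first half of phase $i$. The common slopes of that phase cost the algorithm $\Delta y_i$ in expectation.

\emph{Case 1: $y_i>1/2$ for all $i$.} Take $\cH=\{b+1,\dots,n\}$. At the end, the expected regret against $u=0$ is $\Delta\sum_iy_i\ge N\Delta/2$.

\emph{Case 2: $y_i\le1/2$ for some phase $i$, which belongs to participant $j$.} Take $\cH=\{j\}\cup\{b+1,\dots,n-1\}$, stop in the middle of phase $i$, and compare with $u=-s_i$. The expected regret has three parts.
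\begin{itemize}
\item The common slopes contribute at least $-N\Delta-\Delta\ge-2N\Delta$.
\item The extra slopes in an earlier phase $i'$ of participant $j$ sum to zero, so they cost $u$ nothing. They cost the algorithm at least $-2A_{i'}$. The sum over all such phases is at least $-A_i/4$.
\item The extra slopes in phase $i$ contribute $A_i(1-y_i)\ge A_i/2$.
\end{itemize}
The total is at least $A_i/4-2N\Delta\ge N\Delta/2$. This proves the lower bound on $R_T^*$.

If $\Delta\le T/(18n^4)$, then $T/(n^3\Delta)\ge(T/\Delta)^{1/4}$, so $k=\Omega(\log(T/\Delta))$. If also $\Delta\ge\sqrt T$, then the upper bound in \eqref{eq:main2} is $\mathcal O(n\Delta\log(T/\Delta))$. This gives the last claim. \hfill$\square$

\section{Proof of Supporting Lemmas and Corollary}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:krum}}
\begin{proof}
The average over $i\in\cH$ of $\sum_{j\in\cH}\|z^j-z^i\|^2$ is $2|\cH|V$. Hence the set $I$ of the $h$ nearest points to $c$ satisfies $\sum_{j\in I}\|z^j-c\|^2\le2|\cH|V$. Also $|I\cap\cH|\ge|\cH|-b$. The triangle inequality in $\ell_2(I\cap\cH)$ gives
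\[
\sqrt{|\cH|-b}\;\|c-z^{\cH}\|\le\sqrt{2|\cH|V}+\sqrt{|\cH|V}.
\]
Thus $\|c-z^{\cH}\|^2\le\frac{6|\cH|}{|\cH|-b}V\le\frac{6h}{h-b}V$. The left-hand side of the lemma equals $V+\|c-z^{\cH}\|^2$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:curv}}
\begin{proof}
Denote the function in the lemma by $\varphi$. It is continuous on $[0,1]$. Fix $\tau_0\in(0,1)$, put $y=x+\tau_0v$, and let $\tilde a\in\cA_t$ attain $A_t(y)$. Consider
\[
\tilde A(\tau):=\sum_j\tilde a_j(x_j+\tau v_j)^{3/2},\qquad\tilde B(\tau):=B(x+\tau v).
\]
Whenever $v_j\ne0$ we have $y_j>0$, so both functions are smooth near $\tau_0$. With sums over these $j$, their derivatives at $\tau_0$ are
\[
\tilde A'=\tfrac32\sum\tilde a_jy_j^{1/2}v_j,\quad \tilde A''=\tfrac34\sum\tilde a_jy_j^{-1/2}v_j^2,\quad \tilde B'=\sum(1-y_j^{-1/2})v_j,\quad \tilde B''=\tfrac12\sum y_j^{-3/2}v_j^2 .
\]
The Cauchy--Schwarz inequality gives
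\[
(\tilde A')^2\le3\tilde A\tilde A'',\qquad(\tilde B')^2\le2\tilde B''\sum\sqrt{y_j}\,(1-\sqrt{y_j})^2\le\frac b2\tilde B''.
\]
The last step uses $\sqrt{y_j}(1-\sqrt{y_j})\le\frac14$, $1-\sqrt{y_j}\le1-y_j$, and $\sum_{j\in\mathcal N}(1-y_j)=b$. It follows that $2|\tilde A'\tilde B'|\le3b\tilde A''+\frac12\tilde A\tilde B''$. Since $\tilde B\ge3b$,
\[
(\tilde A\tilde B)''\ge\frac12\tilde A\tilde B''\ge\frac14\Big(\sum a_jy_j^{3/2}\Big)\Big(\sum y_j^{-3/2}v_j^2\Big)\ge\frac14\Big(\sum|v_j|\sqrt{a_j}\Big)^2 .
\]
The second inequality holds because $\tilde a$ is a maximizer, and the third is Cauchy--Schwarz.

Thus, at every interior point, $\varphi$ is touched from below by a locally smooth function whose second derivative there is nonnegative. Suppose that $\varphi$ exceeds its chord $\chi$ somewhere on an interval $[\tau_1,\tau_2]$. For small $\omega>0$, the function $\varphi-\chi+\omega(\tau-\tau_1)(\tau-\tau_2)$ then attains its maximum at an interior point. The touching function at that point, modified in the same way, has a local maximum there and second derivative at least $2\omega$. This is impossible, so $\varphi$ is convex.
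\end{proof}

\subsection{Proof of Lemma \ref{lem:facts}}
\begin{proof}
(i) Let $u_0$ minimize $U$, and put $\rho=d/m$. Convexity gives $U(u_0+\rho(u-u_0))\le\rho U(u)$. A change of variables then yields $\int_{\cW}e^{-U}\ge\rho^d\int_{\cW}e^{-\rho U}$. Hence $\E_pe^{U/m}\le\rho^{-d}\le e$. Since $e^y\ge1+y^2/2$ for $y\ge0$, we get $\E_pU^2\le2(e-1)m^2\le4m^2$.

(ii) Affine images of log-concave distributions are log-concave \cite{prekopa}. A nonnegative random variable with a log-concave density satisfies $\E Y^r\le r!\,(\E Y)^r$ for all integers $r\ge1$ \cite{karlin}, and so does a nonnegative constant. The case $r=2$ is the first claim. Summing the exponential series gives $\E_qe^{Y/(2\Gamma)}\le2$. The second claim follows from the Gibbs variational inequality $\E_{q'}g\le\KL(q'\|q)+\log\E_qe^g$.

(iii) Let $\phi,\phi'$ be densities of $\nu,\nu'$. The logarithmic mean is at most the arithmetic mean, so $(\phi-\phi')\log(\phi/\phi')\ge2(\phi-\phi')^2/(\phi+\phi')$. The left-hand side integrates to $J(\nu,\nu')$. Now apply Cauchy--Schwarz to $\int g\,(\phi-\phi')$.
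\end{proof}

\subsection{Proof of Lemma \ref{lem:stab}}
\begin{proof}
Write $\lambda=\lambda_q$ and $\lambda'=\lambda_{q'}$, and let $\tau\le1$ be the total variation distance between $p$ and $p'$. Put $\Gamma:=3m/\gamma$. The hypotheses and $m\ge2$ give
\begin{equation}\label{eq:const}
\Gamma\ge3,\qquad\eta\Gamma\le\frac1{120},\qquad\eta\gamma\Gamma^2=\frac1{20}.
\end{equation}
At a joint maximizer, each component is optimal given the other. By the Gibbs variational principle, the densities on $\Lambda$ and $\cW$ are
\begin{align*}
q(y)&\propto e^{\eta\langle y,\,\bC-\bF(p)\rangle},& p(u)&\propto e^{-\gamma\langle\lambda,\bF(u)\rangle},\\
q'(y)&\propto e^{\eta\langle y,\,\bC+\bff(p)-\bF(p')-\bff(p')\rangle},& p'(u)&\propto e^{-\gamma\langle\lambda',\bF(u)+\bff(u)\rangle}.
\end{align*}
In particular, $q$ and $q'$ are log-concave. Let $k:=J(q,q')$ and $l:=J(p,p')$, which are finite, and define
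\[
Z:=\langle\lambda'-\lambda,\bF(p)-\bF(p')\rangle=s(\lambda',p)+s(\lambda,p')-s(\lambda,p)-s(\lambda',p').
\]
The identity $J(\nu,\nu')=\int\log(d\nu'/d\nu)\,d(\nu'-\nu)$ gives
\begin{align}
k/\eta&=Z+\langle\lambda'-\lambda,\bff(p)-\bff(p')\rangle\le Z+2\tau,\label{eq:k}\\
l/\gamma&=Z+\langle\lambda',\bff(p)-\bff(p')\rangle\le Z+\tau.\label{eq:l}
\end{align}
It remains to control the interaction term $Z$.

\textbf{Step 1: Each maximizer is nearly optimal for its own objective.} Write $p'\propto e^{-U}$ with $\min U=0$. Then
\[
0\le s(\lambda',u)=\frac{U(u)-U(u^\circ)}\gamma-\langle\lambda',\bff(u)-\bff(u^\circ)\rangle+\Delta\le\frac{U(u)}\gamma+1+\Delta\le\frac{U(u)+m}\gamma .
\]
The same computation without $\bff$ applies to $p$ and $\lambda$. Lemma \ref{lem:facts}(i) therefore gives
\begin{equation}\label{eq:mom}
\E_{u\sim p}\,s(\lambda,u)^2\le\Gamma^2,\qquad\E_{u\sim p'}\,s(\lambda',u)^2\le\Gamma^2 .
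\end{equation}

\textbf{Step 2: The two weight distributions are close.} The function $s(\cdot,p)$ is affine and nonnegative on $\Lambda$. Its mean under $q$ is $s(\lambda,p)\le\Gamma$. By Lemma \ref{lem:facts}(ii),
\[
s(\lambda',p)\le2\Gamma\big(\KL(q'\|q)+\log2\big).
\]
Symmetrically, $s(\lambda,p')\le2\Gamma(\KL(q\|q')+\log2)$. Since $s\ge0$, we obtain $Z\le2\Gamma k+3\Gamma$. Now \eqref{eq:k} and \eqref{eq:const} give $k\le\eta\Gamma(2k+4)\le(2k+4)/120$. In particular, $k\le1/5$.

\textbf{Step 3: The interaction term is absorbed.} Put $g(u):=s(\lambda',u)-s(\lambda,u)$. For each fixed $u$, apply parts (iii) and (ii) of Lemma \ref{lem:facts} to $s(\cdot,u)$, with the distributions $q$ and $q'$. This gives
\[
g(u)^2\le k\big(s(\lambda,u)^2+s(\lambda',u)^2\big).
\]
For $y_1,y_2\ge0$, the inequality $(y_1-y_2)^2\le(y_1^2+y_2^2)/5$ is equivalent to $(2y_1-y_2)(y_1-2y_2)\le0$. Hence $s(\lambda,u)$ and $s(\lambda',u)$ are within a factor of two of each other, and
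\[
g(u)^2\le5k\min\{s(\lambda,u)^2,\ s(\lambda',u)^2\}.
\]
By \eqref{eq:mom}, both $\E_pg^2$ and $\E_{p'}g^2$ are at most $5k\Gamma^2$. Since $Z=\E_pg-\E_{p'}g$, Lemma \ref{lem:facts}(iii) and \eqref{eq:const} yield
\[
Z^2\le5kl\,\Gamma^2=\frac{kl}{4\eta\gamma},\qquad\text{so}\qquad Z\le\frac14\Big(\frac k\eta+\frac l\gamma\Big).
\]
Adding \eqref{eq:k} and \eqref{eq:l} now gives $k/\eta+l/\gamma\le6\tau$. Pinsker's inequality gives $l\ge4\tau^2$. Therefore $4\tau^2\le6\gamma\tau$, that is, $\tau\le3\gamma/2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Part (a) follows from \eqref{eq:main1} with $M_t=\mu t$ and $\sum_{t\le T}1/t\le1+\log T$. In (b), the bound \eqref{eq:main1} is at most $\beta D^2/2+(G^2T+224\kappa V)/\beta$, and the stated $\beta$ minimizes this expression.

In (c), the functions \eqref{eq:ell} are built with $\mu/2$, while the losses are $\mu$-strongly convex. Hence
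\[
f_t^{\cH}(w_t)-f_t^{\cH}(w^*)\le-\ell_t^{\cH}(w^*)-\frac\mu4\|w_t-w^*\|^2 .
\]
Also $\|g_t^{\cH}\|^2\le2L^2\|w_t-w^*\|^2+2\xi^2$ and $M_t=8L^2/\mu+\mu t/2$. Thus
\[
\frac{\|g_t^{\cH}\|^2}{M_t}\le\frac\mu4\|w_t-w^*\|^2+\frac{4\xi^2}{\mu t}.
\]
Sum over $t$ and apply the second inequality of \eqref{eq:main1}. The squared distances cancel, and $M_t\ge\mu t/2$ bounds the last term.

In (d), $V_t$ is the squared norm of a vector-valued martingale, and $\E V_t\le\sigma^2t$. Doob's $L^2$ inequality gives $\E\max_{s\le t}V_s\le4\sigma^2t$. So the maximum of $V_t/t$ over a block $2^i\le t<2^{i+1}$ has expectation at most $8\sigma^2$. At most $1+\log_2T$ such blocks meet $[1,T]$, which proves the claim.
\end{proof}

\end{document}
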